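\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{theorem}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\X{{\mathcal X}}
\def\N{{\mathcal N}}
\def\1{{\bf 1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
{\theorembodyfont{\rmfamily}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]}
\numberwithin{equation}{section}
\def\qed{\hfill$\square$\medskip}
\def\pf{\noindent{\it Proof:} }

\begin{document}
\title{A Spitzer Identity for Preemptive Priority Queues and the Stationary Distribution and Tail of the $GI/GI/1$ SRPT Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study a stable single-server queue with renewal arrivals and general service times under two preemptive rules. One is static priority with distinct ranks. The other is shortest remaining processing time (SRPT), which minimizes the queue length. We show that the stationary state of the priority queue at arrival epochs is a Poisson cluster process, described by an analogue of Spitzer's identity. The whole stationary state under SRPT is obtained from the same Poisson process by a one-dimensional recursion. We then analyse the SRPT queue length $N$ in the $GI/GI/1$ queue. Unless $N\equiv0$, it satisfies $e^{-\eta n}\le\P(N\ge n)\le e^{-\eta n+Cn^{1/3}}$ with an explicit $\eta>0$, even for heavy-tailed service times. If the service time has a continuous density, a single formula gives the exact tail asymptotics, with no non-degeneracy condition. The prefactor can be an irrational power of $n$, or a stretched exponential of any order in $(0,1/3]$. For the discrete-time queue with Bernoulli arrivals it is an integer power of $n$.
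\end{abstract}

{\small {\bf MSC(2020):} 60K25, 60G50, 60F10, 90B36.

{\bf Keywords:} Preemptive priority $\cdot$ SRPT $\cdot$ Stationary distribution $\cdot$ Spitzer's identity $\cdot$ Exact tail asymptotics}

\section{Introduction}

Preemptive priority is a basic means of keeping a queue short, and its stationary behaviour has been studied for a long time. Miller \cite{Mi} computed the joint distribution of the two-class $M/M/1$ model. Sleptchenko et al.\ \cite{SSAH} treated any finite number of classes, and Master, Zhou and Bambos \cite{MZB} considered a continuum of classes. The best possible rule gives priority to the shortest remaining processing time (SRPT): Schrage \cite{Schr} and Smith \cite{Sm} proved that it minimizes the number of customers at every instant. For Poisson arrivals, Schrage and Miller \cite{SM} found its sojourn times and Schassberger \cite{Scha} found its stationary state. For renewal arrivals the results are mainly asymptotic. They include the large deviations of sojourn times in Nuyens and Zwart \cite{NZ}, the fluid limits of Atar et al.\ \cite{ABKR}, and the heavy-traffic limits of Gromoll, Kruk and Puha \cite{GKP} and Banerjee, Budhiraja and Puha \cite{BBP}. We know of no published description of the stationary SRPT queue length for general renewal arrivals.

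Overflow probabilities are governed by the tail of the stationary distribution. Abate and Whitt \cite{AW} showed that low-priority tails need not be purely exponential. Li and Zhao \cite{LZ} in continuous time, and Song, Liu and Dai \cite{SLD} in discrete time, used the kernel method to prove that the low-priority queue of the two-class model has a geometric tail with prefactor $1$, $n^{-1/2}$ or $n^{-3/2}$. The middle case occurs when a pole meets a branch point. That method, surveyed by Zhao \cite{Z}, starts from a functional equation for a two-dimensional Markov chain. It is natural to ask what becomes of this classification when the classes are refined all the way to the optimal rule, since the answer is the smallest overflow probability that any discipline can achieve. The state is then a set of residual service times, and a different starting point is needed.

In this paper we replace the functional equation by an exact solution. For renewal arrivals, general service times and distinct ranks, the stationary priority queue is a Poisson cluster process (Theorem \ref{t:prio}). The stationary SRPT queue is an explicit function of the same process (Theorem \ref{t:srpt}). From this we get the decay rate of the optimal queue length in every stable $GI/GI/1$ queue in which waiting occurs, with bounds of the best possible order on the prefactor (Theorem \ref{t:bounds}). We get exact asymptotics when the service time has a continuous density (Theorems \ref{t:exact}--\ref{t:occur}), and for discrete-time queues under an aperiodicity condition on the arrivals (Theorem \ref{t:disc}). The multiplicative constants are shown to exist but are not given in closed form.

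Several classical ideas enter the proofs. The rotation argument is a variant of those of Spitzer \cite{Sp} and Brunk \cite{Bru}. The Poisson structure parallels that of the faces of a concave majorant, see Abramson and Pitman \cite{AP}. Splitting at ordered maxima was used for workloads by D\c{e}bicki, Dieker and Rolski \cite{DDR}; see also Badila et al.\ \cite{BBRW}. Our treatment of compound Poisson laws follows arguments for logarithmic and expansive combinatorial structures \cite{ABT,FG}.

The paper proceeds as follows. Section 2 describes the model and cuts its input into blocks. Section 3 gives the two stationary distributions. Section 4 finds the decay rate and analyses the kernel. Exact tail asymptotics are proved in Section 5 for service times with a density, and in Section 6 for the discrete-time queue.

\section{Model description and block decomposition}

A server works at unit speed, and interrupted services are resumed. Each customer has a \emph{size} (service time) $s>0$ and a \emph{rank} $u\in\mathbb R$. The priority rule serves the customer of smallest rank, and SRPT serves the customer of smallest residual size.

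We observe the stationary system just before an arrival epoch, taken as time $0$, and number the earlier arrivals backwards. A finite, possibly empty, batch $\mathcal B_i$ of customers arrives at time $-(A_1+\cdots+A_i)$. The pairs $\omega_i=(A_i,\mathcal B_i)$, $i\ge1$, are i.i.d.\ and are called \emph{letters}. Any dependence inside a letter is allowed. We assume that $A_i>0$, that the mean total size of a batch is less than $\E A_1<\infty$, and that almost surely no two customers have the same rank. We write $\{y\}=y-\lfloor y\rfloor$, and $c,C$ denote positive constants that may change from line to line.

A \emph{word} is a finite sequence of letters, and its duration is the sum of its $A_i$. For a word $w$, put
\[
X_w(u)=(\text{total size of the customers of $w$ with rank}\le u)-(\text{duration of }w),\qquad u\le\infty .
\]
If $X_w(\infty)>0$, exactly one customer of $w$ has a rank $u(w)$ with
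\[
X_w(u(w)-)\le0<X_w(u(w)).
\]
We call this customer the \emph{pivot}. Let $\xi$ be its size, let $R=X_w(u(w))\in(0,\xi]$, and let $J$ be the number of customers of $w$ with larger rank.

The \emph{remainder} $D(w)$ consists of these $J$ customers with their full sizes and of the pivot with residual size $R$. If $X_w(\infty)\le0$, we put $D(w)=\emptyset$. Thus $D(w)$ is what is left when all customers of $w$ are present at once and are served in order of rank for the duration of $w$. It does not depend on the order of the letters.

\begin{defn}
A word $w$ with a pivot of rank $u$ is a \emph{block} if $X_v(u-)\le0$ for every prefix $v$ of $w$, and $X_v(u)>0$ for every nonempty suffix $v$ of $w$.
\end{defn}

\begin{lem}\label{l:cycle}
If a word of length $k$ has a pivot, exactly one of its $k$ rotations is a block.
\end{lem}
\pf Write a rotation as $v'\omega v$, where the letter $\omega$ contains the pivot. On subwords of $v$ and $v'$ we have $X(u)=X(u-)$. So in a block the prefixes of $v'$ have $X(u)\le0$, and the nonempty suffixes of $v$ have $X(u)>0$.

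These two conditions are also sufficient. A prefix containing $\omega$ is the whole word less a suffix of $v$, so it has $X(u-)\le0$. A suffix containing $\omega$ is the whole word less a prefix of $v'$, so it has $X(u)>0$.

The word $vv'$ is the same for all rotations, and the two conditions say that $v$ is its shortest prefix maximizing $X(u)$. \qed

\begin{lem}\label{l:fact}
Almost surely there is a unique factorization $\omega_1\omega_2\cdots=w_1\cdots w_m\,w'$, $m\ge0$, in which $w_1,\dots,w_m$ are blocks, $u(w_1)<\cdots<u(w_m)$, and every prefix $v$ of $w'$ has $X_v(\infty)\le0$.
\end{lem}
\pf Let $\kappa(u)$ be the first $k\ge0$ that maximizes $X_{\omega_1\cdots\omega_k}(u)$. By the law of large numbers it exists for all $u\le\infty$. It is characterized by two properties: the nonempty suffixes of $\omega_1\cdots\omega_{\kappa(u)}$ have $X(u)>0$, and the prefixes of the rest have $X(u)\le0$.

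The first property persists when $u$ increases, so $\kappa$ is nondecreasing. Hence only the finitely many ranks in the first $\kappa(\infty)$ letters matter. So $\kappa$ is a right-continuous step function rising from $0$ to $\kappa(\infty)$, and $\kappa(u-)$ is the first maximizer of $X(u-)$. At a jump point $u$, the letters numbered $\kappa(u-)+1,\dots,\kappa(u)$ therefore form a block with pivot rank $u$. This proves existence.

Conversely, in any such factorization the two properties show that $\kappa(u)$ is the total length of the blocks with $u(w_b)\le u$. This proves uniqueness. \qed

Let $\nu(\cdot)=\sum_{k\ge1}\P(\omega_1\cdots\omega_k\in\cdot\,,\ \omega_1\cdots\omega_k\text{ is a block})$. The next lemma takes the place of the fundamental form in the kernel method.

\begin{lem}\label{l:pois}
The measure $\nu$ is finite, and $\{w_1,\dots,w_m\}$ is a Poisson process with intensity $\nu$. If $g\ge0$ is invariant under rotations, then
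\begin{equation}\label{e:nu}
\int g\,d\nu=\sum_{k\ge1}\frac1k\,\E\big[g(\omega_1\cdots\omega_k);\ X_{\omega_1\cdots\omega_k}(\infty)>0\big].
\end{equation}
\end{lem}
\pf Let $p_0=\P(\kappa(\infty)=0)$. By Lemma \ref{l:fact} and independence, the law of $(m,w_1,\dots,w_m)$ is
\[
p_0\,\1\{u(w_1)<\cdots<u(w_m)\}\,\nu(dw_1)\cdots\nu(dw_m).
\]
In particular $p_0>0$. Since ranks are almost surely distinct, $u(w)$ has no atoms under $\nu$. The total mass is therefore $1=p_0\sum_m|\nu|^m/m!$. So $|\nu|<\infty$ and $p_0=e^{-|\nu|}$, and the law above is that of a Poisson process listed in increasing order of $u(w)$. Equation \eqref{e:nu} follows from Lemma \ref{l:cycle}, because the $k$ rotations of $\omega_1\cdots\omega_k$ have the same law. \qed

\section{Stationary distributions and generating functions}

We now read the factorization in forward time. By Lindley's formula, the condition on $w'$ says that the system is empty when $w_m$ begins. The blocks then run in the order $w_m,\dots,w_1$. Consider a block with pivot rank $u$, served on its own by the priority rule. Its two defining conditions have the following meaning.
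\begin{description}
\item[(B1)] The customers of rank at most $u$ keep the server busy for the whole duration and leave work $R$.
\item[(B2)] The customers of rank less than $u$ are all finished at the end.
\end{description}

We regard a state $Q$ as a finite set of pairs (rank, residual size), and write $\langle g,Q\rangle$ for the sum of $g$ over this set.

\begin{thm}\label{t:prio}
Under the assumptions of Section 2, the stationary state of the preemptive priority queue is $Q=D(w_1)\cup\cdots\cup D(w_m)$. Consequently, with $D_k=D(\omega_1\cdots\omega_k)$, for every measurable $g\ge0$,
\begin{equation}\label{e:spitzer}
\E e^{-\langle g,Q\rangle}=\exp\Big\{\sum_{k\ge1}\frac1k\big(\E e^{-\langle g,D_k\rangle}-1\big)\Big\}.
\end{equation}
\end{thm}
\pf Suppose that the state is $D(w_{b+1})\cup\cdots\cup D(w_m)$ when $w_b$ begins. All these customers have rank greater than $u(w_b)$. By (B1) and (B2), they receive no service during $w_b$, and $w_b$ adds exactly $D(w_b)$. This gives the first statement by induction. The second is the Laplace functional of the Poisson process in Lemma \ref{l:pois}. \qed

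\begin{rem}
When $g$ is proportional to the residual size, \eqref{e:spitzer} is Spitzer's formula for the waiting time. For a model with classes $1,2,\dots$, give a class-$j$ customer the rank $j+U$, with $U$ uniform on $(0,1)$. The queue lengths then satisfy
\[
\E\prod_jz_j^{Q_j}=\exp\Big\{\sum_{k\ge1}\frac1k\Big(\E\prod_jz_j^{D_{k,j}}-1\Big)\Big\},
\]
where $D_{k,j}$ counts the class-$j$ customers in $D_k$. For exponential service times, or geometric ones in discrete time, the order inside a class does not affect the queue lengths. With $A_i=1$, the formula thus covers the model of \cite{SLD} for all stable parameters. For other service laws we make no claim about first-come first-served order inside a class.
\end{rem}

SRPT ignores the ranks, so we may choose them to suit us. For single arrivals with size distribution $F$, the hypothesis below is always met by taking a uniform rank $U$ and the size $F^{-1}(U)$.

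\begin{thm}\label{t:srpt}
Suppose in addition that the size is a nondecreasing function of the rank. Start with an empty list, and visit the blocks of the Poisson process in decreasing order of pivot rank. For a block with data $(\xi,R,J)$, do the following.
\begin{description}
\item[(i)] Add to the list the sizes of the $J$ customers ranked after the pivot.
\item[(ii)] At most one entry is smaller than $\xi$. Remove it and call it $r$; put $r=0$ if there is none.
\item[(iii)] If $r+R\le\xi$, add the entry $r+R$. Otherwise add the two entries $\xi$ and $r+R-\xi$.
\end{description}
The final list is the multiset of residual sizes in the stationary SRPT queue.
\end{thm}
\pf We first recall the comparison behind Smith's proof \cite{Sm}. Let $W_j$ be the total residual work outside the $j$ largest residuals. Under SRPT each positive $W_j$ decreases at unit rate, and no schedule can do better. An arrival of size $s$ replaces $W_j$ by $\min(W_j+s,W_{j-1})$, where $W_{-1}=\infty$, and this map is monotone. So, from a common initial state, SRPT minimizes every $W_j$ at all times. The way it breaks ties does not affect the multiset of residuals.

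Suppose that the list is correct when a block with pivot rank $u$ begins. The pivot sizes do not increase from block to block, and step (iii) leaves at most one entry below the current pivot size. This gives the first sentence of (ii).

Consider the subsystem made of the old customer with residual $r$, if any, and the customers of the block with rank at most $u$. By (B1) it is never empty during the block, and it ends with work $r+R$. Its residuals are at most $\xi$, and all other residuals are at least $\xi$. So we may assume that SRPT serves only this subsystem.

Compare SRPT with the schedule that gives priority to the new customers of rank less than $u$, then to the old customer, and last to the pivot. By (B2) this schedule finishes the first group. It has time $\xi-R$ for the other two customers, so it leaves exactly the entries in (iii). Under SRPT the subsystem therefore ends with
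\[
W_0=r+R,\qquad W_1\le(r+R-\xi)^+,\qquad W_2=0 .
\]
No residual in it exceeds $\xi$, so SRPT also leaves the entries in (iii). \qed

At the end of this section, we extract the SRPT queue length $N$. Define the \emph{mass} of a block by $M=J+R/\xi$, so that $\lceil M\rceil=J+1$. For $x>0$, let $L(x)=\sum\min(r/x,1)$, where $r$ runs over the list obtained after visiting the blocks with $\xi\ge x$. Let $x$ decrease from $\infty$ to $0$. By Theorem \ref{t:srpt}, $L$ starts at $0$, and
\begin{equation}\label{e:flow}
L\text{ jumps up by }M\text{ at each }x=\xi,\qquad -x\frac{dL}{dx}=\{L\}\text{ between jumps},\qquad N=L(0+).
\end{equation}
Call $\ell=\log(x_2/x_1)$ the \emph{log-length} of an interval with endpoints $x_1<x_2$. Across such an interval without jumps, \eqref{e:flow} maps $y$ to $\psi_\ell(y)=\lfloor y\rfloor+\min(e^\ell\{y\},1)$. This map is nondecreasing, and
\begin{equation}\label{e:psi}
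\psi_\ell(y+1)=\psi_\ell(y)+1,\qquad y\le\psi_\ell(y)\le\min(y+\ell,\lceil y\rceil).
\end{equation}
In particular,
\begin{equation}\label{e:sandwich}
Y:=\sum_bM(w_b)\ \le\ N\ \le\ \sum_b\lceil M(w_b)\rceil=:N^{\rm st}.
\end{equation}
By Theorem \ref{t:prio}, $N^{\rm st}$ is the queue length under static priority to the smallest original size.

\section{Kernel equation and analysis of singularities}

From now on we consider the $GI/GI/1$ queue. Each batch is a single customer, with a uniform rank $U$ and size $S=F^{-1}(U)$ independent of $A$. We assume that
\begin{equation}\label{e:stable}
A>0,\qquad \E S<\E A<\infty,\qquad\P(S>A)>0 .
\end{equation}
If the last condition fails, then $N=0$.

The function $x^{-1}\sum_{i\le k}(S_i\wedge x-A_i)$ is concave in $1/x$, with slope $\sum_{i\le k}(S_i\1\{S_i<x\}-A_i)$. If the word has a pivot, the maximum is at $x=\xi$ and equals $M$. Otherwise the supremum is $0$. So \eqref{e:nu} gives
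\begin{equation}\label{e:Lambda}
\Lambda(t):=\log\E e^{tY}=\sum_{k\ge1}\frac1k\big(\E e^{tM_k}-1\big),\qquad M_k=\sup_{x>0}\frac1x\sum_{i=1}^k(S_i\wedge x-A_i).
\end{equation}
Each of the $k$ letters is equally likely to contain the pivot. Hence, for $g\ge0$ symmetric in the letters,
\begin{equation}\label{e:pivot}
\int g\,d\nu=\int_0^1\sum_{k\ge1}\E\big[g;\ 0<X_{\omega_1\cdots\omega_k}(u)\le x\ \big|\ U_1=u\big]\,du,\qquad x=F^{-1}(u).
\end{equation}
Define
\begin{equation}\label{e:eta}
\Phi(x,t)=\E e^{t(S\wedge x-A)/x},\qquad \eta=\sup\{t:\Phi(x,t)\le1\text{ for all }x>0\},\qquad\X=\{x>0:\Phi(x,\eta)=1\}.
\end{equation}

\begin{lem}\label{l:eta}
We have $0<\eta<\infty$, and $\X$ is a nonempty compact subset of $(0,\infty)$. If $G$ is closed in $(0,\infty)$ and disjoint from $\X$, then $\int_{\xi\in G}e^{tM}d\nu<\infty$ for some $t>\eta$.
\end{lem}
\pf The function $\Phi$ is continuous for $t\ge0$. It is convex in $t$, with value $1$ and negative slope at $t=0$. By \eqref{e:stable}, $\Phi(x,t_1)>1$ for some $x$ and some $t_1>0$, so $\eta<t_1$.

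By dominated convergence, $\Phi(x,t_1)\to0$ as $x\to0$, and $x(1-\Phi(x,t_1))\to t_1(\E A-\E S)$ as $x\to\infty$. By convexity, $1-\Phi(x,t)\ge ct/(1+x)$ for $0\le t\le t_1$ and all $x$ outside a compact interval. Compactness of that interval now shows that $\eta>0$ and that $\X$ is nonempty and compact. It also gives $t>\eta$ with $1-\Phi(x,t)\ge c/(1+x)$ on $G$.

On the event in \eqref{e:pivot}, $M=\sum_{i\le k}(S_i\wedge x-A_i)/x$. Dropping the event, we get
\[
\int_{\xi\in G}e^{tM}d\nu\le e^t\int_G\frac{F(dx)}{1-\Phi(x,t)}\le C(1+\E S)<\infty .
\]
\qed

\begin{thm}\label{t:bounds}
For every $GI/GI/1$ queue satisfying \eqref{e:stable}, there is a constant $C$ such that
\[
e^{-\eta n}\le\P(N\ge n)\le\P(N^{\rm st}\ge n)\le e^{-\eta n+Cn^{1/3}},\qquad n\ge1 .
\]
\end{thm}
\pf Take $x\in\X$. Among the last $k$ customers, the finished ones have total size at most $A_1+\cdots+A_k$. Hence $N\ge Z_k:=\sum_{i\le k}(S_i\wedge x-A_i)/x$ for all $k$. The walk $Z_k$ has steps at most $1$, and $e^{\eta Z_k}$ is a martingale tending to $0$. Stopping it when $Z_k$ first exceeds $n-1$ gives $1\le e^{\eta n}\P(N\ge n)$.

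For the upper bound, let $\eta/2\le t<\eta$, and let $x$ lie in a compact interval whose interior contains $\X$. In \eqref{e:pivot} with $g=e^{tM}$, tilt each letter by a density proportional to $e^{t(S\wedge x-A)/x}$. The $k$th term is then at most
\[
e^t\,\Phi(x,t)^{k-1}\,\tilde\P\big(0<X_{\omega_1\cdots\omega_k}(u)\le x\big).
\]
Under $\tilde\P$, the steps $S_i\1\{U_i\le u\}-A_i$ have uniformly bounded third absolute moments. For $i\ge2$ they are i.i.d. Their second moment is bounded below, because a step has modulus at least $\min(A,S-A)$ when $S>A$. So either the variance or the modulus of the mean is at least $c$. The Berry--Esseen inequality in the first case, and Chebyshev's inequality in the second, bound the last probability by $Ck^{-1/2}$.

Since $\Phi(x,\eta/2)\le1-c$, convexity gives $1-\Phi(x,t)\ge c(\eta-t)$. Summing over $k$, and using Lemma \ref{l:eta} for the other values of $x$, we obtain
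\[
\log\E e^{tN^{\rm st}}\le e^t\int e^{tM}d\nu\le C(\eta-t)^{-1/2}.
\]
Markov's inequality with $\eta-t=\frac\eta2n^{-2/3}$ completes the proof. \qed

For the rest of this section and in Section 5, we impose the following condition.
\begin{description}
\item[(D)] $F$ has a continuous density $f$ in a neighbourhood of $\X$.
\end{description}
Put $\bar F=1-F$, $a(\theta)=\E e^{-\theta A}$ and $b_x(\theta)=\E[e^{\theta S};S\le x]$. Cutting the sizes at $x$ produces a two-class priority queue, with kernel
\[
H(x,\theta,\tau)=a(\theta)\big(b_x(\theta)+e^\tau\bar F(x)\big)=\E\exp\big\{\theta(S\1\{S\le x\}-A)+\tau\1\{S>x\}\big\}.
\]
It is strictly convex in $\theta$. Its derivative $H_x=a(\theta)f(x)(e^{\theta x}-e^\tau)$ vanishes when $\theta x=\tau$. So the function $\phi(\theta)=\Phi(\eta/\theta,\eta)=H(\eta/\theta,\theta,\eta)$ is $C^2$ for $x=\eta/\theta$ near $\X$, with
\begin{equation}\label{e:phi}
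\phi'=H_\theta,\qquad\phi''=\sigma^2-\gamma,\qquad\text{where}\quad\sigma^2(x)=H_{\theta\theta}(x,\theta,\eta),\quad\gamma(x)=\frac{a(\theta)e^\eta x^2f(x)}{\theta}.
\end{equation}
At $x\in\X$ the function $\phi$ has a maximum. Thus $H=1$, $H_\theta=0$ and $0<\sigma^2\le\gamma$ there. In particular $f(x)>0$ and $\bar F(x)>0$. Define
\begin{equation}\label{e:beta}
\beta=\sum_{x\in\X}\Big(1-\frac{\sigma^2(x)}{\gamma(x)}\Big)^{-1/2}\in(1,\infty],\qquad\beta^{\rm st}=\frac{e^\eta-1}{\eta}\,\beta .
\end{equation}

The branch point of the {\bf kernel equation} $H=1$ is the solution $(\theta_x,\tau_x)$ of $H=1$, $H_\theta=0$. Equivalently, $\min_\theta H(x,\theta,\tau_x)=1$, and the minimum is at $\theta_x$. By the implicit function theorem, $\theta_x>0$ and $\tau_x$ are $C^1$ functions on a compact neighbourhood $O$ of $\X$. We take $O$ so small that $f$ and $\bar F$ are continuous and positive near $O$. Since $\min_\theta H(x,\theta,\eta)\le\Phi(x,\eta)\le1$, we have
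\begin{equation}\label{e:tau}
\tau_x\ge\eta,\text{ with equality exactly on }\X,\qquad\text{and}\qquad x\theta_x=\eta\text{ on }\X .
\end{equation}
Let $v_x=H_{\theta\theta}/H_\tau$, evaluated at $(x,\theta_x,\tau_x)$. For an interval $W\subset(0,\infty)$, put
\[
\lambda_W(dy)=e^{\eta y}\,\nu(\xi\in W,\,M\in dy),\qquad q_W(y)=y^{-1/2}\int_{W\cap O}\varrho(x)e^{-y(\tau_x-\eta)}dx,\qquad\varrho(x)=\frac{xf(x)}{\bar F(x)\sqrt{2\pi v_x}} .
\]
We omit the subscript when $W=(0,\infty)$.

\begin{lem}\label{l:key}
{\bf (Key Lemma)} Assume (D), and let the interior of $W$ meet $\X$.
\begin{description}
\item[(i)] The function $q_W$ is decreasing. As $y\to\infty$, we have $q_W(y+1)\sim q_W(y)$, $q_W(y)=O(y^{-1/2})$ and $\liminf yq_W(y)>1$. Moreover $yq(y)\to\beta$.
\item[(ii)] $\lambda_W(y+I)=(|I|+o(1))q_W(y)$ as $y\to\infty$, uniformly over the subintervals $I$ of any bounded set.
\item[(iii)] If $\beta<\infty$ and $f$ is H\"older continuous near $\X$, then for some $\delta>0$,
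\[
\lambda(n-1,n]=\frac\beta n+O(n^{-1-\delta}),\qquad e^{\eta n}\nu(\lceil M\rceil=n)=\frac{\beta^{\rm st}}n+O(n^{-1-\delta}).
\]
\end{description}
\end{lem}
\pf (i) By \eqref{e:tau}, the integral defining $q_W(y)$ decreases in $y$ and concentrates near $\X$ as $y\to\infty$. This gives the first three assertions. Differentiating $H=1$ gives
\begin{equation}\label{e:tauprime}
\tau_x'=\frac{f(x)}{\bar F(x)}\big(1-e^{x\theta_x-\tau_x}\big).
\end{equation}
At a point of $\X$ we have $\tau_x'=0$, and differentiating $H_\theta=0$ gives $x\theta_x'=-\theta_x\gamma/\sigma^2$. The bracket in \eqref{e:tauprime} vanishes there, so $\tau_x''$ exists, and
\[
\tau_x''=\frac{f(x)\theta_x}{\bar F(x)}\cdot\frac{\gamma-\sigma^2}{\sigma^2},\qquad v_x=\frac{\sigma^2}{a(\theta_x)e^\eta\bar F(x)} .
\]
If $\sigma^2<\gamma$, the point is isolated in $\X$. By Laplace's method, the contribution of its neighbourhood to $yq(y)$ tends to
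\[
\frac{xf(x)}{\bar F(x)\sqrt{v_x\tau_x''}}=\Big(1-\frac{\sigma^2}{\gamma}\Big)^{-1/2}>1 .
\]
If $\sigma^2=\gamma$, this contribution tends to infinity. This proves (i).

(ii) Fix $x\in O$, and call a customer large if its size exceeds $x$. Let $V_n$ be the sum of $A_i-S_i\1\{S_i\le x\}$ over the letters up to and including the $n$th large customer. It is a random walk in $n$.

In \eqref{e:pivot}, $\lceil M\rceil=n$ means that the letters $2,\dots,k$ contain $n-1$ large customers. Also
\[
x-R=A_1+\sum_{i=2}^k(A_i-S_i\1\{S_i\le x\}).
\]
Move the first letter to the end and make its customer large. This multiplies the probability by $\bar F(x)$, and summing over $k$ gives
\begin{equation}\label{e:V}
\nu(\xi\in dx,\ \lceil M\rceil=n,\ \xi-R\in dz)=\frac{f(x)}{\bar F(x)}\,dx\;\P(V_n\in dz),\qquad0\le z<x .
\end{equation}
On this event $M=n-z/x$.

The transform $\E e^{-\theta V_1}=a\bar F/(1-ab_x)$ equals $e^{-\tau}$ exactly when $H(x,\theta,\tau)=1$. So, after tilting by $e^{\tau_x-\theta_xV_1}$, the steps have mean $0$ and variance $v_x$. Their moments are bounded uniformly on $O$, since $\theta_x>0$ and $a(\theta_x)b_x(\theta_x)<1$. They also satisfy Cram\'er's condition uniformly. Indeed, the event that $S_1$ lies just below $x$ and $S_2>x$ yields a component, of mass at least $c$, that is a convolution with a uniform law of fixed width.

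Under these uniform conditions, the one-term Edgeworth expansion of the distribution function has a remainder $O(1/n)$ uniformly in $x$ \cite[Chapter VI, Theorem 1]{Pe}. Hence the tilted probability that $V_n$ lies in an interval $I'\subset[0,x)$ is $|I'|(2\pi nv_x)^{-1/2}+O(1/n)$. Undoing the tilt in \eqref{e:V} and integrating by parts, we get, uniformly over intervals $I\subset[0,1)$,
\begin{equation}\label{e:local}
\lambda_W(n-I)=n^{-1/2}\int_{W\cap O}\varrho(x)e^{-n(\tau_x-\eta)}\Big[\int_Ie^{(x\theta_x-\eta)z}dz+O(n^{-1/2})\Big]dx+O(e^{-cn}).
\end{equation}
The last term covers $\xi\notin O$, by Lemma \ref{l:eta}. The integral concentrates near $\X$, where $x\theta_x-\eta$ is small. Together with (i), this gives (ii).

(iii) Let $\alpha\le1$ be the H\"older exponent. Then $\theta_x$ and $\tau_x$ are $C^{1,\alpha}$. Near each of the finitely many points $x_*\in\X$, \eqref{e:tauprime} gives
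\[
\tau_x-\eta=\tfrac12\tau''_{x_*}(x-x_*)^2+O(|x-x_*|^{2+\alpha}),\qquad\varrho(x)=\varrho(x_*)+O(|x-x_*|^\alpha).
\]
Laplace's method in \eqref{e:local} gives the first formula with $\delta=\alpha/2$. For the second, the inner integral is replaced by $\int_0^1e^{x\theta_xz}dz$, which equals $(e^\eta-1)/\eta$ on $\X$. \qed

\begin{rem}
The number $e^{\tau_x}$ corresponds to the branch point $y_0$ of \cite{SLD}, and the relation $x\theta_x=\tau_x$ corresponds to the merging of the pole with that branch point. For two given classes this is an exceptional case. By \eqref{e:tau}, the optimal rule always selects a cut at which it occurs.
\end{rem}

We will also use a standard Tauberian fact.

\begin{lem}\label{l:taub}
Let $Z$ be an integer-valued compound Poisson variable whose jumps of size $n\ge1$ have intensity $e^{-\theta n}\lambda_n$, where $\theta>0$ and $\lambda_n=b/n+O(n^{-1-\delta})$ with $b,\delta>0$. Then $\P(Z=n)\sim Cn^{b-1}e^{-\theta n}$.
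\end{lem}
\pf Put $p_n=e^{\theta n}\P(Z=n)$ and $m_n=p_0+\cdots+p_n$. We have $\sum p_nz^n\sim c(1-z)^{-b}$ as $z\uparrow1$. Karamata's theorem \cite[XIII.5]{Fe} gives $m_n\sim Cn^b$, and hence $p_n=o(m_n)$. Therefore $np_n=\sum_kk\lambda_kp_{n-k}\sim bm_n$. \qed

\section{Exact tail asymptotics for service times with a density}

In this section, we first find the tail of the total mass $Y$. We then show that the recursion \eqref{e:flow} changes it only by a constant factor, and finally we evaluate the resulting formula.

\subsection{Exact tail asymptotics of the total mass}

Let $Y_W$ be the total mass of the blocks with $\xi\in W$. Put $\mu_W(dy)=e^{\eta y}\P(Y_W\in dy)$ and $h_W(y)=\mu_W(y,y+1]$.

\begin{lem}\label{l:long}
Assume (D), and let the interior of $W$ meet $\X$. As $y\to\infty$,
\begin{equation}\label{e:long}
\P(Y_W>y)\sim\eta^{-1}e^{-\eta y}h_W(y),\qquad\frac{\P(Y_W>y+z)}{\P(Y_W>y)}\to e^{-\eta z}\quad(z\in\mathbb R).
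\end{equation}
Moreover $h_W(y)/y^{b-1}\to\infty$ for every $b<\liminf yq_W(y)$, and in particular $h_W(y)\to\infty$. If $\beta<\infty$, then $h(y)\sim\beta\mu[0,y]/y$.
\end{lem}
\pf Write $m(y)=\mu_W[0,y]$. The size-bias identity for compound Poisson laws gives, for a bounded interval $I$ of positive length,
\[
\int_{y+I}z\,\mu_W(dz)=\int g_I(y-z)\,\mu_W(dz),\qquad g_I(y):=\int_{y+I}z\,\lambda_W(dz)\sim|I|\,yq_W(y).
\]
Since $g_I(y)=O(\sqrt y)$, the choice $I=[-K,K]$ shows that $m(y+K)\sim m(y-K)$ for every $K$. So, for any $I$, the range $z>y-K$ contributes $o(m(y))$ to the right-hand side. In the remaining range, if $K$ is large, $g_I/g_{(0,1]}$ is close to $|I|$ and $g_{(0,1]}$ is bounded below. It follows that
\[
\mu_W(y+I)\sim|I|\,h_W(y),\qquad\liminf\frac{yh_W(y)}{m(y)}\ge\liminf yq_W(y).
\]
In the same way $yh(y)/m(y)\to\beta$ when $W=(0,\infty)$ and $\beta<\infty$. The first relation gives $h_W(y+z)\sim h_W(y)$, and then \eqref{e:long} by dominated convergence. The second gives $m(n+1)\ge(1+b/n)m(n)$ for large $n$, for each $b<\liminf yq_W(y)$. This yields the growth of $h_W$. \qed

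By the Key Lemma, as $s\downarrow0$,
\begin{equation}\label{e:deriv}
\Lambda^{(j)}(\eta-s)\sim\int_0^\infty y^je^{-sy}q(y)\,dy\to\infty,\qquad j=0,1,2,3 .
\end{equation}
So for large $n$ there is a unique $t_n\in(0,\eta)$ with $\Lambda'(t_n)=n$, and $t_n\uparrow\eta$.

\begin{lem}\label{l:saddle}
Under (D), $\P(Y>n)\sim C\,e^{\Lambda(t_n)-nt_n}/\sqrt{\Lambda''(t_n)}$.
\end{lem}
\pf Write $s=\eta-t_n$ and $B=\Lambda''(t_n)$. By \eqref{e:long}, we must show that $h(n)\sim Ce^{\Lambda(t_n)+sn}/\sqrt B$.

Suppose first that $\beta<\infty$. By \eqref{e:deriv}, $s\sim\beta/n$ and $B\sim n^2/\beta$. Also, the Laplace transform $z\mapsto e^{\Lambda(\eta-z)}$ of $\mu$ is regularly varying at $0$ with index $-\beta$. Karamata's theorem gives $\mu[0,n]\sim Ce^{\Lambda(t_n)}$, and the claim follows from the last statement of Lemma \ref{l:long}.

Now let $\beta=\infty$. Since $q$ is decreasing, the integral in \eqref{e:deriv} is of the order of $\int_0^{1/s}y^jq(y)dy$. Hence $s^2B\to\infty$, and $\Lambda'''(t_n)\le CB/s=o(B^{3/2})$. Let $\chi$ be the characteristic function of $Y-n$ under the law $\tilde\P$ tilted by $e^{t_nY}$. Then $\log\chi(\zeta)=-B\zeta^2/2+O(|\zeta|^3\Lambda'''(t_n))$, so $\chi(\zeta/\sqrt B)\to e^{-\zeta^2/2}$.

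Fix $K$. We claim that, for $0<|\zeta|\le K$,
\begin{equation}\label{e:chi}
-\log|\chi(\zeta)|=\int(1-\cos\zeta y)e^{-sy}\lambda(dy)\ge c\int_0^\infty\min(\zeta^2y^2,1)e^{-sy}q(y)\,dy-C .
\end{equation}
To see this, remove from $(0,\infty)$ the intervals on which $|\zeta|y$ is within distance $1$ of $2\pi,4\pi,\dots$. On what remains, $1-\cos\zeta y\ge\frac13\min(\zeta^2y^2,1)$. The remaining intervals have length at least $4/K$, so Lemma \ref{l:key}(ii) compares $\lambda$ with $q(y)dy$ on them outside a fixed bounded set. Finally, $e^{-sy}q(y)$ decreases, so each removed interval contributes less to the last integral than the interval before it. This proves \eqref{e:chi}.

For $|\zeta|\le s$, \eqref{e:chi} gives $|\chi(\zeta)|\le Ce^{-cB\zeta^2}$. For $s\le|\zeta|\le K$, the last integral in \eqref{e:chi} is at least $cs^2B$. It is also at least $e^{-1}\int_{1/|\zeta|}^{1/s}q(y)dy$. Since $yq(y)\to\infty$, this exceeds any given multiple of $\log(|\zeta|/s)$, up to an additive constant. Averaging the two bounds gives $|\chi(\zeta)|\le Ce^{-cs^2B}(s/\zeta)^2$. So this range contributes $o(B^{-1/2})$ to $\int|\chi|$.

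By Fourier inversion, $\sqrt{2\pi B}\,\tilde\E g(Y-n)\to\int g$ for every continuous integrable $g$ whose Fourier transform has compact support. Such functions determine vague convergence \cite[Section 10.2]{Bre}, so $\sqrt{2\pi B}\,\tilde\P(n<Y\le n+1)\to1$. Undoing the tilt proves the claim. \qed

\subsection{Exact tail asymptotics of the queue length}

We can now prove the general formula.

\begin{thm}\label{t:exact}
Consider a $GI/GI/1$ queue satisfying \eqref{e:stable}, whose service time has a continuous density on $(0,\infty)$, or at least near $\X$. Let $\Lambda$ be given by \eqref{e:Lambda}, and let $t_n$ solve $\Lambda'(t_n)=n$. Then, for some $C\in(0,\infty)$, the stationary SRPT queue length satisfies
\[
\P(N=n)\sim C\,\frac{e^{\Lambda(t_n)-nt_n}}{\sqrt{\Lambda''(t_n)}},\qquad\frac{\P(N=n+1)}{\P(N=n)}\to e^{-\eta}.
\]
\end{thm}
\pf Put $T(y)=\P(Y>y)$. By Lemmas \ref{l:long} and \ref{l:saddle}, it is enough to show that $\P(N\ge n)/T(n-1)$ has a finite limit. This ratio is at least $1$ by \eqref{e:sandwich}.

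\emph{Step 1: windows and gaps.} Fix $\epsilon\in(0,1)$. Mark the smallest and the largest point of $\X$ in each interval $[e^{i\epsilon},e^{(i+1)\epsilon}]$, $i\in\mathbb Z$, that meets $\X$. Surround the marked points by disjoint open intervals $W_1,\dots,W_p$, listed from right to left, whose log-lengths $\delta_j$ have sum at most $\epsilon$. The complement of these windows consists of gaps $G_0,\dots,G_p$, also listed from right to left.

Call a gap \emph{short} if it meets $\X$, and \emph{clear} otherwise. A short gap has log-length at most $\epsilon$, and the short gaps have total log-length at most $\log(\max\X/\min\X)$. The gaps $G_0$ and $G_p$ are clear. Write $Y_j=Y_{W_j}$, and let $Y_*$ be the total mass in the short gaps.

By \eqref{e:flow} and \eqref{e:psi}, crossing $G_j$ applies to $L$ a nondecreasing map
\[
y\mapsto y+Y_{G_j}+\Delta_j(y),
\]
where $\Delta_j\ge0$ has period $1$ and depends only on the blocks in $G_j$. Crossing $W_j$ adds an amount between $Y_j$ and $Y_j+\delta_j$. Let $\N(y_1,\dots,y_p)$ be the final value of $L$ when each window $W_j$ adds exactly $y_j$. The random function $\N$ is integer-valued, nondecreasing, and independent of $(Y_1,\dots,Y_p)$. It increases by $1$ when any argument does. Moreover,
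\begin{equation}\label{e:N}
\N(Y_1,\dots,Y_p)\le N\le\N(Y_1+\delta_1,\dots,Y_p+\delta_p),\qquad0\le\N(y_1,\dots,y_p)-\sum_jy_j-Y_*\le\Gamma .
\end{equation}
Here $\Gamma$ is a constant plus the sum of $\lceil M\rceil$ over the clear gaps. It is independent of the blocks in the windows and the short gaps. By Lemma \ref{l:eta}, $\E e^{t\Gamma}<\infty$ for some $t>\eta$.

\emph{Step 2: every window must contribute a large mass.} By \eqref{e:long}, $T(y-z)\le Ce^{tz}T(y)$ for all $y$ and all $z\ge0$. Hence
\begin{equation}\label{e:dom}
\P\Big(\sum_iY_i+Y_*+\Gamma>y\Big)\le\E\,T(y-\Gamma)\le CT(y).
\end{equation}
By independence, for any $K$, $z$ and $j$,
\[
\P\Big(\sum_{i\ne j}Y_i+Y_*+\Gamma>n-K\Big)\,\P(Y_j>z)\le CT(n-K+z)\sim Ce^{\eta(K-z)}T(n).
\]
Since $e^{\eta z}\P(Y_j>z)\to\infty$ by Lemma \ref{l:long}, we conclude that
\begin{equation}\label{e:negl}
\P\Big(\sum_{i\ne j}Y_i+Y_*+\Gamma>n-K\Big)=o(T(n))\qquad\text{for every }K\text{ and }j .
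\end{equation}

\emph{Step 3: independent fractional parts.} Let $\Theta_1,\dots,\Theta_p$ be new independent variables with density proportional to $e^{-\eta z}$ on $[0,1)$. Put $\tilde Y_j=\lfloor Y_j\rfloor+\Theta_j$. By \eqref{e:long},
\[
\P(\tilde Y_j>y)\sim\P(Y_j>y)\sim e^{-\eta\delta_j}\P(Y_j+\delta_j>y),
\]
and the same holds with weak inequalities.

Replace the arguments in \eqref{e:N} by the $\tilde Y_j$, one at a time. Given $\N$ and the other arguments, the event $\{\N\ge n\}$ says that the $j$th argument lies in a half-line. By \eqref{e:N} and \eqref{e:negl}, the endpoint of this half-line is below any fixed $K$ with probability $o(T(n))$. Above a large $K$, the tail equivalences apply. All the probabilities involved are $O(T(n))$ by \eqref{e:dom}. So, with $P_n=\P(\N(\tilde Y_1,\dots,\tilde Y_p)\ge n)$,
\begin{equation}\label{e:Pn}
P_n+o(T(n))\le\P(N\ge n)\le e^{\eta\epsilon}P_n+o(T(n)).
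\end{equation}

\emph{Step 4: evaluation of $P_n$.} Put $Z=\sum_{j\ge2}\lfloor Y_j\rfloor+Y_*$ and $\Gamma'=\N(\Theta_1,\dots,\Theta_p)-Y_*$, so that $0\le\Gamma'\le\Gamma+p$. Let $T_1(y)=\P(Y_1\ge y)$. Since $Z+\Gamma'$ is an integer,
\begin{equation}\label{e:Pn2}
P_n=\E\,T_1(n-Z-\Gamma')=\E\big[e^{\eta\Gamma'}T_1(n-Z)\big]+o(T(n)).
\end{equation}
For the second equality, the event $\{Z>n-K\}$ is negligible by \eqref{e:negl}. On its complement, the error is at most $\E\,T_1(n-Z)=O(T(n))$ times
\[
\E\sup_{y\ge K,\ 0\le z\le\Gamma+p}\Big|\frac{T_1(y-z)}{T_1(y)}-e^{\eta z}\Big| .
\]
This tends to $0$ as $K\to\infty$, by \eqref{e:long} and domination by $Ce^{t\Gamma}$.

Now integrate $e^{\eta\Gamma'}$ over $\Theta_p,\dots,\Theta_1$, in this order. The density of $\Theta_j$ cancels the factor $e^{\eta\Theta_j}$, and $\Delta_j$ is periodic. So the conditional mean of $e^{\eta\Gamma'}$ given all blocks is a constant times
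\begin{equation}\label{e:prod}
e^{\eta\Delta_0(0)}\prod_{G_j\text{ clear}}e^{\eta Y_{G_j}}\ \prod_{j=1}^p\int_0^1e^{\eta\Delta_j(y)}dy .
\end{equation}

Consider a short gap of log-length $\ell$, entered with the value $y$. By \eqref{e:flow}, $\Delta_j(y)=\int_{G_j}\{L(x)\}dx/x\le\ell$. Here $y+z(x)\le L(x)\le y+z(x)+\ell$, where $z(x)$ is the mass met so far in the gap. Since $\int_0^1\lfloor y+z\rfloor dy=z$, the integral $\int_0^1\{L(x)\}dy$ is within $\ell$ of $\frac12$. Therefore, whatever the blocks in the gap are,
\[
\int_0^1e^{\eta\Delta_j(y)}dy=\exp\big\{\eta\ell/2+O(\ell^2)\big\}.
\]
The product over the short gaps is thus a constant times $e^{O(\epsilon)}$. The other factors in \eqref{e:prod} are integrable and independent of $Z$. So \eqref{e:Pn2} becomes
\[
P_n=C_1e^{O(\epsilon)}\,\E\,T_1(n-Z)+o(T(n)).
\]
The constant $C_1$ depends on the windows, but the constant in $O(\epsilon)$ does not.

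Steps 3 and 4 also apply to $\lceil Y\rceil$ in place of $N$. In that case $\delta_j$ is replaced by $0$, $\Delta_j=0$ for $j<p$, and the last gap rounds up. This gives $T(n-1)=C_2\E\,T_1(n-Z)+o(T(n))$. By \eqref{e:Pn}, the upper and lower limits of $\P(N\ge n)/T(n-1)$ are finite, and their ratio is $e^{O(\epsilon)}$. Letting $\epsilon\to0$ completes the proof. \qed

\subsection{Types of exact tail asymptotics}

The prefactor depends on how flat $\Phi(\cdot,\eta)$ is at its maximum.

\begin{thm}\label{t:types}
Under the assumptions of Theorem \ref{t:exact}, let $\beta$ and $\beta^{\rm st}$ be given by \eqref{e:beta}.
\begin{description}
\item[(i)] (Power prefactor) If $\beta<\infty$ and $f$ is H\"older continuous near $\X$, then
\[
\P(N=n)\sim Cn^{\beta-1}e^{-\eta n},\qquad\P(N^{\rm st}=n)\sim C'n^{\beta^{\rm st}-1}e^{-\eta n}.
\]
\item[(ii)] (Superpolynomial prefactor) If $\beta=\infty$, then $e^{\eta n}\P(N=n)$ grows faster than every power of $n$.
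\item[(iii)] (Stretched exponential prefactor) If $\X=\{x_*\}$ and $1-\Phi(x,\eta)\sim c|x-x_*|^r$ as $x\to x_*$, with $r>2$, then
\[
\log\big(e^{\eta n}\P(N=n)\big)\sim Cn^{(r-2)/(3r-2)} .
\]
\item[(iv)] (Largest prefactor) If $\X$ has positive Lebesgue measure, then $\log\big(e^{\eta n}\P(N=n)\big)\sim Cn^{1/3}$.
\end{description}
\end{thm}
\pf (i) Lemma \ref{l:key}(iii) shows that $\Lambda(\eta-s)+\beta\log s$ converges as $s\downarrow0$. Also $\eta-t_n\sim\beta/n$ and $\Lambda''(t_n)\sim n^2/\beta$. Theorem \ref{t:exact} now gives the first formula. The second follows from Lemmas \ref{l:key}(iii) and \ref{l:taub}.

(ii) The proof of Theorem \ref{t:exact} gives $e^{\eta n}\P(N=n)\sim Ch(n)$, and Lemma \ref{l:long} applies.

(iii) Here $\phi''=0$ at $\theta_*=\eta/x_*$. Fix $\epsilon>0$ and take $\theta$ close to $\theta_*$. Taylor's formula and $\phi(\theta+\phi'(\theta)/\epsilon)\le1$ give $\phi'(\theta)^2\le2\epsilon(1-\phi(\theta))$. So $\phi'^2=o(1-\phi)$ at $\theta_*$. By \eqref{e:phi}, as $x\to x_*$,
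\[
1-\min_\theta H(x,\theta,\eta)=1-\phi(\eta/x)+O\big(\phi'(\eta/x)^2\big)\sim1-\Phi(x,\eta).
\]
The left-hand side is also asymptotic to $H_\tau\cdot(\tau_x-\eta)$. Hence $\tau_x-\eta\sim C|x-x_*|^r$, and $q(y)\sim Cy^{\alpha-1}$ with $\alpha=\frac12-\frac1r$. By \eqref{e:deriv}, $\Lambda^{(j)}(\eta-s)\sim C_js^{-\alpha-j}$. Thus $\eta-t_n\sim Cn^{-1/(1+\alpha)}$ and
\[
\Lambda(t_n)+n(\eta-t_n)\sim Cn^{\alpha/(1+\alpha)},\qquad\frac{\alpha}{1+\alpha}=\frac{r-2}{3r-2}.
\]
Since $\log\Lambda''(t_n)=O(\log n)$, Theorem \ref{t:exact} gives the result.

(iv) Now $q(y)\sim y^{-1/2}\int_\X\varrho(x)dx$, and the same calculation applies with $\alpha=\frac12$. \qed

\begin{rem}
Since $\beta^{\rm st}>\beta$, static priority by size attains the optimal decay rate, but in case (i) it loses a positive power of $n$.
\end{rem}

\begin{thm}\label{t:occur}
Case (i) occurs with an irrational $\beta$. Case (iii), for every $r>2$, and case (iv) occur with continuous service densities. In particular, the exponent $1/3$ in Theorem \ref{t:bounds} cannot be lowered.
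\end{thm}
\pf Take Poisson arrivals of rate $\frac12$ and $f(x)=e^{-x}$. With $\theta=2/x$,
\[
\Phi(x,2)=\frac{1+\theta k(x)}{1+2\theta},\qquad k(x)=\int_0^xe^{2s/x-s}ds,\qquad e^xk'(x)=e^2-2\int_0^1ye^{2y+x(1-y)}dy .
\]
The last function is strictly decreasing and vanishes at $x=2$, where $k=2$. So $\eta=2$ and $\X=\{2\}$. By \eqref{e:phi}, $\sigma^2=8/9$ and $\gamma=4/3$, and hence $\beta=\sqrt3$.

We now flatten the maximum of $\phi$ at $\theta=1$. For small $\epsilon$, choose a $C^2$ function $\tilde\phi$ with three properties. It equals $\phi$ for $|\theta-1|\ge\epsilon$. It satisfies $-C\le\tilde\phi''\le0$ for $|\theta-1|\le\epsilon$, with $C$ independent of $\epsilon$. Close to $\theta=1$, it equals $1-|\theta-1|^r$ for case (iii), or $1$ for case (iv). This is possible because $\phi''(1)<0$: change $\phi''$ on a much smaller interval, and restore the value and slope at $1\pm\epsilon$ by a small correction.

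We look for a density $f+g$, where $g$ is continuous, supported in $[1,4]$, and has integral $0$. Its function $\Phi(x,2)$ equals $\tilde\phi(\theta)$ for $x\le3$ provided that
\[
\int_1^x(e^{\theta s}-e^2)g(s)\,ds=\frac{\tilde\phi(\theta)-\phi(\theta)}{a(\theta)},\qquad1\le x\le3 .
\]
Differentiating twice in $\theta$ gives the equivalent Volterra equation of the second kind
\[
\int_1^xs^2e^{\theta s}g(s)\,ds-\frac{e^2x^2}{\theta}\,g(x)=\Big(\frac{\tilde\phi-\phi}{a}\Big)''(\theta).
\]
The right-hand side is continuous and bounded, and is supported on an interval of length $O(\epsilon)$. So there is a continuous solution on $[1,3]$ with $\int|g|=O(\epsilon)$, and it vanishes near $1$. For $|\theta-1|\ge\epsilon$ we have $g=O(\epsilon)$. For $|\theta-1|\le\epsilon$, \eqref{e:phi} gives
\[
\frac{a(\theta)e^2x^2}{\theta}\,(f+g)(x)=\sigma^2(x)-\tilde\phi''(\theta)+O(\epsilon)>0 .
\]
Extend $g$ continuously to $[3,4]$ with size $O(\epsilon)$, so that $g(4)=0$ and $\int g=0$. For small $\epsilon$, $f+g$ is a positive density and the queue is stable. For $x>3$, $\Phi(x,2)$ changes by $O(\epsilon/x)$, while originally $1-\Phi(x,2)\ge c/x$. The new queue therefore has $\eta=2$ and $\X=\{x:\tilde\phi(2/x)=1\}$, as required. \qed

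\section{Exact tail asymptotics for the discrete-time queue}

In this section, time is slotted, so that both $A$ and $S$ are integer-valued. The condition on $A$ below holds for Bernoulli arrivals.

\begin{thm}\label{t:disc}
Consider a $GI/GI/1$ queue satisfying \eqref{e:stable}, with integer-valued $A$ and $S$. Suppose that the support of $A$ contains two consecutive integers. Then $\X$ is a finite set of integers, and
\[
\P(N=n)\sim Cn^{|\X|-1}e^{-\eta n}.
\]
In particular, the tail is exactly geometric when $\X$ is a single point.
\end{thm}
\pf When $\eta/\theta$ lies between consecutive integers $j$ and $j+1$, we have $\phi(\theta)=H(j,\theta,\eta)$, which is strictly convex. So the compact set $\X$ consists of integers. At such a maximum, the left derivative of $\phi$ is positive and the right derivative is negative.

Fix $x\in\X$, and let $\tilde\P$ tilt each letter by $e^{\eta(S\wedge x-A)/x}$. The signs of the two derivatives say that
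\[
\tilde\E\big[S\1\{S<x\}-A\big]<0<\tilde\E\big[S\1\{S\le x\}-A\big].
\]
The word $\omega_1\cdots\omega_k$ has a pivot of size $x$ exactly when
\[
\sum_{i\le k}\big(S_i\1\{S_i<x\}-A_i\big)\le0<\sum_{i\le k}\big(S_i\1\{S_i\le x\}-A_i\big).
\]
By Chernoff's bound, this fails with $\tilde\P$-probability $O(e^{-ck})$.

Put $Z_k=\sum_{i\le k}(S_i\wedge x-A_i)\le kx$. Under $\tilde\P$, this walk has span $1$, positive drift and exponential moments. The renewal theorem with exponential remainder \cite{St} gives
\[
u_j:=\sum_{k\ge0}\tilde\P(Z_k=j)=\frac1{\tilde\E Z_1}+O(e^{-cj}),\qquad j\to\infty .
\]
By exchangeability, $j\,\tilde\P(Z_k=j)=k\,\tilde\E[Z_1;Z_k=j]$. So \eqref{e:nu} yields
\[
e^{\eta j/x}\,\nu(\xi=x,\ xM=j)=\sum_{k\ge1}\frac{\tilde\P(Z_k=j)}k+O(e^{-cj})=\frac{\tilde\E[Z_1u_{j-Z_1}]}j+O(e^{-cj})=\frac1j+O(e^{-cj}).
\]
By Lemma \ref{l:taub}, the total mass $Y_x$ of the blocks with $\xi=x$ satisfies $\P(Y_x=j/x)\sim Ce^{-\eta j/x}$.

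Let $\X=\{x_1,\dots,x_p\}$, and define $\N$ as in the proof of Theorem \ref{t:exact}, with the single points $x_i$ as windows. By \eqref{e:flow}, we now have the exact identity
\[
N=\sum_{i=1}^p\lfloor Y_{x_i}\rfloor+\N\big(\{Y_{x_1}\},\dots,\{Y_{x_p}\}\big).
\]
The vector of fractional parts takes finitely many values $z=(z_1,\dots,z_p)$. For each of them, $e^{\eta k}\P(Y_{x_i}=k+z_i)$ has a positive limit as $k\to\infty$. The convolution of these $p$ sequences is therefore asymptotic to $Cn^{p-1}$. The variable $\N(z)$ is independent of the $Y_{x_i}$. By Lemma \ref{l:eta}, applied to the positive integers outside $\X$, it has an exponential moment of order greater than $\eta$. So convolving with its law changes only the constant. Summing over $z$ completes the proof. \qed

\begin{rem}
For Bernoulli arrivals and a constant size $s\ge2$, the signs of the two derivatives force $\X=\{s\}$. Hence the lower bound in Theorem \ref{t:bounds} is also of the best possible order.
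\end{rem}

\begin{thebibliography}{99}
\small
\bibitem{AW} Abate, J., Whitt, W.: Asymptotics for $M/G/1$ low-priority waiting-time tail probabilities. Queueing Systems 25, 173--233 (1997)
\bibitem{AP} Abramson, J., Pitman, J.: Concave majorants of random walks and related Poisson processes. Combin. Probab. Comput. 20, 651--682 (2011)
\bibitem{ABT} Arratia, R., Barbour, A.D., Tavar\'e, S.: Logarithmic Combinatorial Structures: A Probabilistic Approach. European Mathematical Society, Z\"urich (2003)
\bibitem{ABKR} Atar, R., Biswas, A., Kaspi, H., Ramanan, K.: A Skorokhod map on measure-valued paths with applications to priority queues. Ann. Appl. Probab. 28, 418--481 (2018)
\bibitem{BBRW} Badila, E.S., Boxma, O.J., Resing, J.A.C., Winands, E.M.M.: Queues and risk models with simultaneous arrivals. Adv. Appl. Probab. 46, 812--831 (2014)
\bibitem{BBP} Banerjee, S., Budhiraja, A., Puha, A.L.: Heavy traffic scaling limits for shortest remaining processing time queues with heavy tailed processing time distributions. Ann. Appl. Probab. 32 (2022); arXiv:2003.03655
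\bibitem{Bre} Breiman, L.: Probability. Addison-Wesley, Reading (1968)
\bibitem{Bru} Brunk, H.D.: A generalization of Spitzer's combinatorial lemma. Z. Wahrsch. Verw. Gebiete 2, 395--405 (1964)
\bibitem{DDR} D\c{e}bicki, K., Dieker, A.B., Rolski, T.: Quasi-product forms for L\'evy-driven fluid networks. Math. Oper. Res. 32, 629--647 (2007)
\bibitem{Fe} Feller, W.: An Introduction to Probability Theory and Its Applications, Vol. II, 2nd edn. Wiley, New York (1971)
\bibitem{FG} Freiman, G.A., Granovsky, B.L.: Asymptotic formula for a partition function of reversible coagulation-fragmentation processes. Israel J. Math. 130, 259--279 (2002)
\bibitem{GKP} Gromoll, H.C., Kruk, \L., Puha, A.L.: Diffusion limits for shortest remaining processing time queues. Stochastic Systems 1, 1--16 (2011)
\bibitem{LZ} Li, H., Zhao, Y.Q.: Exact tail asymptotics in a priority queue---characterizations of the preemptive model. Queueing Systems 63, 355--381 (2009)
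\bibitem{MZB} Master, N., Zhou, Z., Bambos, N.: An infinite dimensional model for a single server priority queue. arXiv:1609.07996 (2016)
\bibitem{Mi} Miller, D.R.: Computation of steady-state probabilities for $M/M/1$ priority queues. Oper. Res. 29, 945--958 (1981)
\bibitem{NZ} Nuyens, M., Zwart, B.: A large-deviations analysis of the $GI/GI/1$ SRPT queue. Queueing Systems 54, 85--97 (2006)
\bibitem{Pe} Petrov, V.V.: Sums of Independent Random Variables. Springer, Berlin (1975)
\bibitem{Scha} Schassberger, R.: The steady-state appearance of the $M/G/1$ queue under the discipline of shortest remaining processing time. Adv. Appl. Probab. 22, 456--479 (1990)
\bibitem{Schr} Schrage, L.: A proof of the optimality of the shortest remaining processing time discipline. Oper. Res. 16, 687--690 (1968)
\bibitem{SM} Schrage, L.E., Miller, L.W.: The queue $M/G/1$ with the shortest remaining processing time discipline. Oper. Res. 14, 670--684 (1966)
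\bibitem{SSAH} Sleptchenko, A., Selen, J., Adan, I., van Houtum, G.-J.: Joint queue length distribution of multi-class, single-server queues with preemptive priorities. Queueing Systems 81, 379--395 (2015)
\bibitem{Sm} Smith, D.R.: A new proof of the optimality of the shortest remaining processing time discipline. Oper. Res. 26, 197--199 (1978)
\bibitem{SLD} Song, Y., Liu, Z., Dai, H.: Exact tail asymptotics for a discrete-time preemptive priority queue. arXiv:1401.7722 (2014)
\bibitem{Sp} Spitzer, F.: A combinatorial lemma and its application to probability theory. Trans. Amer. Math. Soc. 82, 323--339 (1956)
\bibitem{St} Stone, C.: On moment generating functions and renewal theory. Ann. Math. Statist. 36, 1298--1301 (1965)
\bibitem{Z} Zhao, Y.Q.: Kernel method---an analytic approach for tail asymptotics in stationary probabilities of 2-dimensional queueing systems. arXiv:2101.11661 (2021)
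\end{thebibliography}

\end{document}
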